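\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\vskip 8pt}
\begin{document}
\title{A $2-o(1)$ lower bound for every execution of the active edge reduction algorithm for the vertex cover problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han, Punnen and Ye gave a vertex cover algorithm whose reductions are guided by the LP relaxation with odd-cycle inequalities. Its ratio is at most $\frac32$ as long as their ``active edge hypothesis'' holds. We consider all algorithms that apply these reductions, in any order and with any tie-breaking, until the hypothesis fails, and then cover the remaining graph in any way, even optimally. We construct explicit 3-colorable graphs on which the relaxation is exact up to a factor $1+o(1)$, and yet every such algorithm has ratio $2-o(1)$. No complexity assumption is needed. The best worst-case ratio in this class, on graphs with at most $n$ vertices, is $2-\Theta(\log\log n/\log n)$. The construction also shows that a related edge selection rule of Han and Punnen, expected to lose only a constant per step, can be forced to lose $\Omega(n)$ in one step.
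\end{abstract}

\section{Introduction}
For a graph $G=(V,E)$, let $\tau(G)$ be the smallest size of a set of vertices meeting every edge. The \emph{vertex cover problem} asks for such a set of size $\tau(G)$.

\vskip 5pt

On graphs with $n$ vertices, Bar-Yehuda and Even~\cite{be} and Monien and Speckenmeyer~\cite{ms} obtained the approximation ratio $2-\Omega(\log\log n/\log n)$ by combinatorial methods. Karakostas~\cite{kar} improved it to $2-\Omega(1/\sqrt{\log n})$ by semidefinite programming. Khot and Regev~\cite{kr} ruled out every constant ratio below 2 under the unique games conjecture, and a recent preprint~\cite{oai} proves the corresponding NP-hardness.

\vskip 5pt

Han, Punnen and Ye~\cite{hpy} based an algorithm on the relaxation
\[
(ELP)\qquad
\begin{array}{ll}
\min & \sum_{v\in V}x_v\\[2pt]
s.t. & x_u+x_v\ge 1,\quad (u,v)\in E,\\[2pt]
& \sum_{v\in\omega}x_v\ge (|\omega|+1)/2,\quad \omega \text{ an odd cycle of } G,\\[2pt]
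& x_v\ge 0,\quad v\in V,
\end{array}
\]
whose optimal value we denote by $z(G)$. Their algorithm repeatedly solves the ELP and simplifies the graph. Its main operation, \emph{active edge reduction}, takes an edge with $x_i+x_j=1$ and commits to using exactly one of its ends, without yet deciding which. The output is $\frac32$-approximate if a condition called the active edge hypothesis holds throughout. An enhanced version works on all graphs and returns a cover of size at most $\frac32\tau(G)+\xi$, where $\xi$ is computed during the run. The authors found $\xi=0$ in every test and asked for explicit examples with $\xi\neq0$. Han and Punnen~\cite{hp} proposed a variant that always finds an edge to reduce. They expected each reduction to lose only a constant, at least with high probability, and asked for a tight bound.

\vskip 5pt

Three kinds of negative results bear on these algorithms. First, the ELP has integrality gap $2-o(1)$, by Arora, Bollob\'as and Lov\'asz~\cite{abl}; see~\cite{bfps} for general linear programs of polynomial size. This forces $\xi$ to be large on some graphs. It does not show that the output is poor, since every cover is nearly optimal on a graph with gap close to 2. Second, the hardness results are conditional and concern polynomial time implementations. They say nothing about the best sequence of choices, or about solving the remaining graph exactly. Third, Rodr\'iguez-Heck, Stickler, Walter and Weltge~\cite{rsww} showed that an integer coordinate of an optimal ELP solution may disagree with every optimal cover. Their result is qualitative and does not concern active edges.

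\vskip 5pt

We show that active edge reductions alone can nearly double the optimum, in a run that leaves the algorithm no useful choice. On our graphs the ELP has a unique optimal solution at each step until the hypothesis fails. Only active edge reductions are available, and they all lead to the same graph. The input has a cover with about half of its vertices, while that final graph needs almost all of them. Thus no tie-breaking rule, and no treatment of the case where the hypothesis fails, gives a constant ratio below 2. More precisely, the best ratio $\rho(n)$ that such an algorithm can guarantee on graphs with at most $n$ vertices satisfies
\[
2-(2+o(1))\frac{\ln\ln n}{\ln n}\ \le\ \rho(n)\ \le\ 2-(1-o(1))\frac{\ln\ln n}{\ln n}.
\]
The lower bound is the main contribution. It holds for explicit graphs with $4+o(1)$ in place of $2+o(1)$. The upper bound follows by combining~\cite{hpy} with the method of~\cite{be,ms}. In particular, every algorithm of this kind has a worse worst-case ratio than that of~\cite{kar} for large $n$. Section 3 treats added inequalities of small support, the rule of~\cite{hp}, and the error bound $\xi$.

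\vskip 5pt

We write $\alpha(G)$ for the independence number and $x(U)$ for $\sum_{v\in U}x_v$. The \emph{odd girth} of a graph is the length of its shortest odd cycle. Every closed walk with an odd number of edges contains an odd cycle.

\section{The Lower Bound}
We begin with the operations of~\cite{hpy}. Let $x\le 1$ be feasible for the ELP on $G$. An edge $(i,j)$ is \emph{active} if $x_i+x_j=1$ and \emph{over-active} if $x_i+x_j\ge\frac43$. There are four reductions.
\begin{itemize}
\item \emph{$\{0,1\}$-reduction.} Delete the vertices of value 0 or 1, and put those of value 1 in the cover.
\item \emph{3-cycle reduction.} Delete the vertices of a triangle and put them in the cover.
\item \emph{Over-active edge reduction.} Delete the ends of an over-active edge and put them in the cover.
\item \emph{Active edge reduction.} For an active edge $(i,j)$ in no triangle, delete $i$ and $j$, and join every other neighbor of $i$ to every other neighbor of $j$. Call the result $G^{(i,j)}$. A cover of $G^{(i,j)}$ contains one of these two neighbor sets, so adding one of $i,j$ extends it to a cover of $G$. This is done during backtracking.
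\end{itemize}
The pair $(G,x)$ satisfies the \emph{active edge hypothesis} if there is a vertex of value 1, a triangle, an over-active edge or an active edge. In that case some reduction is available.

It is convenient to put $y=2x-1$ and to give the edge $(u,v)$ the \emph{weight} $(y_u+y_v)/2$. The ELP then minimizes $y(V)$ subject to
\begin{equation}\label{y}
y_v\ge-1,\qquad y_u+y_v\ge0\ \text{ on edges},\qquad y(\omega)\ge1\ \text{ on odd cycles}.
\end{equation}
Active edges are those of weight zero. Since weights are nonnegative, the last condition is equivalent to requiring that every odd closed walk has weight at least 1. Optimal solutions have $x\le1$. Indeed, a larger coordinate can be lowered to 1, because the other vertices of any odd cycle through it can be perfectly matched.

The first lemma is from~\cite{hpy}; we include a short proof.

\begin{lemma}\label{feas}
After any of the four reductions, the restriction of $x$ is feasible for the ELP on the new graph.
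\end{lemma}
\begin{proof}
Only active edge reduction adds edges. A new edge $(s,s')$ has the same weight as the path $s,i,j,s'$, because $y_i+y_j=0$. So its weight is nonnegative. Replacing new edges by these paths turns an odd cycle of $G^{(i,j)}$ into an odd closed walk of $G$ with the same weight.
\end{proof}

\noindent\textbf{ELP-reduction algorithms:} Such an algorithm starts with the input graph and an optimal ELP solution $x$. While the current pair satisfies the active edge hypothesis, it performs any one reduction that removes a vertex, and restricts $x$ to the new graph. At any time it may replace $x$ by any optimal solution for the current graph. Once the hypothesis fails, it covers the remaining graph by an arbitrary \emph{completion rule} and backtracks. We place no bound on the running time.

The enhanced algorithm of~\cite{hpy} is of this form. When the hypothesis fails, it puts both ends of an arbitrary edge in the cover (a \emph{random edge reduction}) and continues. Everything from the first such step onward is its completion rule.

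\vskip 8pt

\noindent\textbf{Ladders:} For odd $k\ge5$, let $M_k$ be the cubic graph on $\mathbb Z_{2k-2}$ with edges $(a,a+1)$ and $(a,a+k-1)$. These are the even M\"obius ladders, a well-known family on which the ELP has fractional extreme points~\cite{she,bf}. We use them to fix the values of an optimal solution.

\begin{lemma}\label{ladder}
The graph $M_k$ is 3-colorable, has odd girth $k$, and satisfies $\tau(M_k)\le k$. If $M_k$ is a subgraph of a graph for which $y$ satisfies (\ref{y}), then $y(V(M_k))\ge(2k-2)/k$, with equality only if $y=1/k$ on all of $M_k$.
\end{lemma}
\begin{proof}
Brooks' theorem gives a 3-coloring. Deleting $0$ and $k-1$ leaves a $2\times(k-2)$ grid, which has an independent set of size $k-2$. Hence $\tau(M_k)\le k$.

Edges $(a,a+1)$ change the parity of the label, and edges $(a,a+k-1)$ do not. An odd closed walk therefore uses an odd number of edges of the second kind. Together they shift the label by $k-1$, and undoing this takes at least $k-1$ edges of the first kind. So the odd girth is at least $k$.

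Each interval $a,a+1,\ldots,a+k-1$ is a $k$-cycle, and each vertex lies in $k$ of these $2k-2$ intervals. Adding their inequalities gives the bound on $y(V(M_k))$. If equality holds, every interval has sum 1, and subtracting consecutive intervals gives $y_a=y_{a+k}$. Since $\gcd(k,2k-2)=1$, the vector $y$ is constant on $M_k$.
\end{proof}

\noindent\textbf{Links:} We take many disjoint ladders, so that about half of the vertices suffice for a cover. We then add a few edges $(i,j)$ whose reduction creates large complete bipartite graphs between the ladders. The difficulty is to make these the \emph{only} active edges in \emph{every} optimal solution. For this we fix $y_i$ and $y_j$ by odd cycles that run through private ladders of three different odd girths. Steering an LP optimum by graphs attached at cut vertices is also the method of~\cite{rsww}.

Let $g\ge5$ be odd and put $h=2g+1$. Let $P$ be a graph of odd girth at least $g$, with $\nu$ vertices and $\mu\ge1$ edges, and let $N$ be a positive integer.

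\begin{itemize}
\item[~] {\large\bf The graph $G(P,g,N)$}
\item[Step 1:] For each $p\in V(P)$ and $t\in\{1,\ldots,N\}$, take a copy of $M_g$ on the vertices $(p,t,r)$, $r\in\mathbb Z_{2g-2}$. These are the \emph{main} vertices. Let $V_{p,r}=\{(p,t,r):1\le t\le N\}$.
\item[Step 2:] For each edge $(p,p')$ of $P$, taken in one orientation, and each $r\in\mathbb Z_{2g-2}$, add two adjacent vertices $i$ and $j$. Join $i$ to all of $V_{p,r}$ and $j$ to all of $V_{p',r}$. The edge $(i,j)$ is called a \emph{link}.
\item[Step 3:] For each link $(i,j)$, add new ladders $A\cong M_{gh}$, $B\cong M_h$ and $C\cong M_g$, with vertices $a_s$, $b_s$ and $c_s$ labeled as above. Add the paths $a_0,i,a_2$ and $b_0,j,c_0,b_3$.
\end{itemize}

Write $G=G(P,g,N)$. It has $n_0=(2g-2)\nu N$ main vertices and $m=(2g-2)\mu$ links. Define $y^*$ to be $1/k$ on each of the ladders $M_k$ from Steps 1 and 3, and on each link put
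\[
y^*_i=\frac1{gh},\qquad y^*_j=-\frac1{gh}=\frac2h-\frac1g.
\]

\begin{lemma}\label{star}
The graph $G$ is 3-colorable, and $y^*$ satisfies (\ref{y}) on $G$.
\end{lemma}
\begin{proof}
Links have weight zero. All other edges have positive weight, since the other neighbors of $j$ have value $1/g$ or $1/h$. The vertices $i$, $j$ and $c_0$ are cut vertices, and they split $G$ into the following pieces. Every cycle lies in one piece, and 3-colorings of the pieces can be combined after permuting colors.

\emph{A ladder $C$.} Here Lemma~\ref{ladder} applies directly.

\emph{A ladder $A$ together with $i$.} Sending $i$ to $a_1$ gives a homomorphism to $M_{gh}$. So the piece is 3-colorable and has odd girth at least $gh$. All its values are $1/(gh)$.

\emph{A ladder $B$ together with $j$ and $c_0$.} Sending $j$ to $b_1$ and $c_0$ to $b_2$ gives a homomorphism to $M_h$. So the piece is 3-colorable and has odd girth at least $h$. A cycle in it contains both or neither of $j$ and $c_0$, and $y^*_j+y^*_{c_0}=2/h$. Thus an odd cycle $\omega$ has $y^*(\omega)=|\omega|/h\ge1$.

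\emph{The graph built in Steps 1 and 2.} Color all main ladders alike, and give the ends of a link at position $r$ the two colors not used at $r$. Now cut an odd cycle at its main vertices. Each segment is of one of three types:
\begin{itemize}
\item[Type 1:] a ladder edge, of weight $1/g$, which changes only $r$;
\item[Type 2:] a path of three edges through a link, of weight $1/g$, which keeps $r$ and moves $p$ along an edge of $P$;
\item[Type 3:] a path of two edges through $i$ or $j$, of positive weight, which keeps both $p$ and $r$.
\end{itemize}
The Type 1 segments trace a closed walk in $M_g$, and the Type 2 segments trace a closed walk in $P$. One of these walks is odd, so it has at least $g$ edges. Hence the cycle has weight at least 1.
\end{proof}

For a set $F$ of links, let $G_F$ be obtained from $G$ by reducing the links in $F$. Reducing a link adds edges only between ladder vertices, so it does not change the neighbors of any other link. Thus $G_F$ does not depend on the order of the reductions.

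\begin{lemma}\label{forced}
For every $F$, the restriction of $y^*$ is the unique optimal ELP solution on $G_F$. There is no triangle, no over-active edge, and no vertex with $x_v\in\{0,1\}$. The active edges are exactly the links outside $F$.
\end{lemma}
\begin{proof}
We have $|y^*_v|\le1/g\le1/5$ for all $v$. So $y^*$ has no coordinate $\pm1$ and no over-active edge, and a graph on which it is feasible has no triangle. By Lemmas~\ref{feas} and~\ref{star} and induction on $|F|$, it is feasible on $G_F$. New edges join vertices of positive value, so the active edges are as stated.

The vertices of $G_F$ are partitioned into ladders and unreduced links. A feasible $y$ has sum at least $(2k-2)/k$ on each ladder $M_k$, and sum at least 0 on each link. The vector $y^*$ attains all these bounds, so every optimal $y$ attains them too. By Lemma~\ref{ladder}, an optimal $y$ agrees with $y^*$ on all ladders, and $y_i+y_j=0$ on each unreduced link. For such a link, the odd cycles
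\[
a_0,\,i,\,a_2,\,a_3,\ldots,a_{gh-1}\qquad\text{and}\qquad b_0,\,j,\,c_0,\,b_3,\ldots,b_{h-1}
\]
give
\[
y_i\ge1-\frac{gh-1}{gh}=\frac1{gh},\qquad y_j\ge1-\frac{h-2}{h}-\frac1g=-\frac1{gh}.
\]
As $y_i+y_j=0$, both are equalities.
\end{proof}

\begin{theorem}\label{transfer}
Let $g$ and $P$ be as above. Suppose that $\alpha(P)\le\varepsilon\nu$ with $\varepsilon\le1$, and that $N\ge6g^4\mu/\nu$. Then $G=G(P,g,N)$ is 3-colorable and $\tau(G)\le(1+\frac{3}{g^2-1})z(G)$. Every cover $S$ that an ELP-reduction algorithm returns on $G$ satisfies
\[
|S|\ \ge\ \Bigl(2-\frac2g-\frac4{g^2}-2\varepsilon\Bigr)\tau(G).
\]
\end{theorem}
\begin{proof}
Each link and its three ladders have $4g^2+8g-2\le6g^2$ vertices. So there are at most $6g^2m\le n_0/g^2$ vertices that are not main. Take all of them, and $g$ vertices from each of the $\nu N$ main ladders. This gives
\begin{equation}\label{small}
|V(G)|\le\Bigl(1+\frac1{g^2}\Bigr)n_0,\qquad \tau(G)\le\Bigl(\frac g{2g-2}+\frac1{g^2}\Bigr)n_0 .
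\end{equation}
In particular $\tau(G)\le\nu N(g+2/g)$. By Lemma~\ref{ladder}, each main ladder contributes at least $g-1/g$ to $z(G)$. Hence $\tau(G)/z(G)\le(g^2+2)/(g^2-1)$.

By Lemma~\ref{forced}, as long as a link remains, the hypothesis holds and the only available operation is to reduce a link. So every ELP-reduction algorithm reaches the graph $H$ in which all $m$ links are reduced. For each fixed $(t,r)$, the vertices $(p,t,r)$ with $p\in V(P)$ span a copy of $P$ in $H$. These copies partition the main vertices. The output consists of a cover of $H$ and one end of each link, so
\begin{equation}\label{large}
|S|\ge\tau(H)+m,\qquad\tau(H)\ge(1-\varepsilon)n_0 .
\end{equation}
Finally, (\ref{small}) gives $n_0/\tau(G)\ge(2-2/g)(1-2/g^2)\ge2-2/g-4/g^2$, and the result follows.
\end{proof}

\noindent\textbf{The choice of $P$:} We use two standard families. The first consists of Cayley graphs from BCH codes, as in the work of Alon~\cite{alon} and Alon and Kahale~\cite{ak}. The second is due to Erd\H os~\cite{erd}. We verify the parameters because $g$ grows with the size of the graph.

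\begin{lemma}\label{pattern}
For every odd $g\ge5$ there is an explicit graph $P$ of odd girth at least $g$ with $\alpha(P)\le\nu/(g\ln g)$, $\mu/\nu\le g^{O(1)}$ and $\ln\nu\le(2+o(1))g\ln g$. For large $g$, such a graph exists with $\ln\nu\le(1+o(1))g\ln g$.
\end{lemma}
\begin{proof}
Let $t=(g-1)/2$, and let $q$ be the least power of 2 with $q\ge g^4\ln^2g$. Let $P$ be the Cayley graph of the additive group $\mathbb F_q^t$ with generators $(a,a^3,\ldots,a^{2t-1})$, $a\ne0$. It has degree $q-1$, and $\ln\nu=t\ln q=(2+o(1))g\ln g$.

By the BCH bound~\cite{mws}, no nonempty set of at most $2t$ generators sums to zero. In an odd closed walk, the generators used an odd number of times form a nonempty set with sum zero. Hence the odd girth is at least $g$.

The eigenvalues of $P$ are the sums $\sum_{a\ne0}(-1)^{\mathrm{Tr}f(a)}$, where $f(a)=b_1a+b_2a^3+\cdots+b_ta^{2t-1}$ with $b_1,\ldots,b_t\in\mathbb F_q$. The Carlitz--Uchiyama bound~\cite{mws} states that $|\sum_{a\in\mathbb F_q}(-1)^{\mathrm{Tr}f(a)}|\le(\deg f-1)\sqrt q$ when $\deg f$ is odd. So the least eigenvalue $-\theta$ satisfies $1\le\theta\le g\sqrt q$. Hoffman's bound~\cite{bh} for regular graphs now gives
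\[
\frac{\alpha(P)}{\nu}\le\frac{\theta}{q-1+\theta}\le\frac g{\sqrt q}\le\frac1{g\ln g}.
\]

For the second claim, let $d=\lceil g\ln^3g\rceil$ and $\nu_0=d^g$. Take a random graph on $\nu_0$ vertices with edge probability $d/\nu_0$. The expected number of cycles shorter than $g$ is at most $\sum_{l=3}^{g-1}d^l/(2l)\le\nu_0/d$. The expected number of edges is at most $d\nu_0/2$. For $s=\lceil3\nu_0\ln d/d\rceil+1$, the expected number of independent sets of size $s$ is at most
\[
\Bigl(\frac{e\nu_0}{s}\,e^{-d(s-1)/(2\nu_0)}\Bigr)^s\le\bigl(e\,d^{-1/2}\bigr)^s=o(1).
\]
By Markov's inequality, for large $g$ some outcome has at most $\nu_0/2$ short cycles, at most $2d\nu_0$ edges, and no independent set of size $s$. Delete a vertex from each short cycle. The resulting graph has $\nu_0/2\le\nu\le\nu_0$ and $\alpha(P)/\nu=O(\ln d/d)=O(1/(g\ln^2g))$.
\end{proof}

\noindent\textbf{A matching completion rule:} The next lemma is the method of~\cite{be,ms}, with its cost measured against the ELP.

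\begin{lemma}\label{upper}
Let $k\ge1$ be an integer with $(2k+1)^{k+1}\ge n$. There is a polynomial time completion rule with which every ELP-reduction algorithm returns a cover of size at most $(2-\frac1{k+1})z(G)$ on every graph $G$ with at most $n$ vertices.
\end{lemma}
\begin{proof}
Consider the sum of $x$ over the current graph. It starts at $z(G)$, and by Lemma~\ref{feas} it does not increase when $x$ is replaced by an optimal solution. A $\{0,1\}$-reduction lowers it by the number of vertices added to the cover. The other three reductions add $3$, $2$ and $1$ vertices and lower it by at least $2$, $\frac43$ and $1$, respectively. If $H$ is the remaining graph, the reductions therefore add at most $\frac32(z(G)-z(H))$ vertices. Put $R=2-\frac1{k+1}\ge\frac32$. It suffices to cover $H$ with at most $Rz(H)$ vertices.

Take the vertices of a maximal family of disjoint odd cycles of length at most $2k+1$. A cycle of length $2s+1$ in this family contributes at least $s+1$ to $z(H)$, and $2s+1\le R(s+1)$. On the rest of $H$, compute a half-integral optimal solution of the LP with edge inequalities only~\cite{nt}. Let $V_1$ and $V_{1/2}$ be its vertices of value $1$ and $\frac12$. This part of $H$ contributes at least $|V_1|+|V_{1/2}|/2$ to $z(H)$. We will find an independent set $I\subseteq V_{1/2}$ with $|I|\ge|V_{1/2}|/(2k+2)$. Then $V_1\cup(V_{1/2}\setminus I)$ completes the cover, and has size at most $R(|V_1|+|V_{1/2}|/2)$.

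Fix a vertex of the graph induced by $V_{1/2}$. Let $U_r$ be the set of vertices whose distance from it is at most $r$ and has the parity of $r$. There is no odd cycle of length at most $2k+1$. So for $r\le k$, the set $U_r$ is independent and its neighbors lie in $U_{r+1}$. Since $|U_0|=1$ and $|U_{k+1}|\le(2k+1)^{k+1}$, some $r\le k$ has $|U_{r+1}|\le(2k+1)|U_r|$. Add $U_r$ to $I$, delete $U_r\cup U_{r+1}$, and repeat.
\end{proof}

\begin{theorem}\label{main}
For every large $n$ there is a 3-colorable graph $G$ with at most $n$ vertices and $\tau(G)\le(1+o(1))z(G)$ on which every execution of every ELP-reduction algorithm has ratio at least
\[
2-(2+o(1))\frac{\ln\ln n}{\ln n}.
\]
With $4+o(1)$ in place of $2+o(1)$, such a graph can be constructed in time polynomial in $n$. Conversely, a polynomial time ELP-reduction algorithm has ratio at most $2-(1-o(1))\ln\ln n/\ln n$ on all graphs with at most $n$ vertices.
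\end{theorem}
\begin{proof}
Take $P$ from Lemma~\ref{pattern} and $N=\lceil6g^4\mu/\nu\rceil=g^{O(1)}$. By (\ref{small}), $\ln|V(G)|\le(c+o(1))g\ln g$, where $c=2$ for the explicit family and $c=1$ for the other. So we can choose an odd $g=(1-o(1))\ln n/(c\ln\ln n)$ with $|V(G)|\le n$. Theorem~\ref{transfer} with $\varepsilon=1/(g\ln g)$ gives ratio at least $2-(2+o(1))/g$, which proves both lower bounds.

For the converse, the ELP can be solved in polynomial time, and there are at most $n$ reductions. Apply Lemma~\ref{upper} with the least admissible $k$, which is $(1+o(1))\ln n/\ln\ln n$.
\end{proof}

\section{Assorted Extensions}
We now apply the construction to variants of the algorithm and to its error bound.

\vskip 8pt

\noindent\textbf{Added inequalities:} Suppose that at each step the ELP is strengthened by inequalities that are valid for all covers of the current graph and involve fewer than $g$ variables each. The lower bound of Theorem~\ref{transfer} still holds.

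To see this, note that $G_F$ has odd girth at least $g$, since $y^*\le1/g$ is feasible on it. So a set $U$ of fewer than $g$ vertices induces a bipartite graph. Every cover of this bipartite graph extends to a cover of $G_F$ by adding all vertices outside $U$. Its cover polytope is described by the edge inequalities and $0\le x\le1$. Thus $x^*=(1+y^*)/2$ satisfies every valid inequality supported on $U$. It remains the unique optimal solution, and the run is forced as before.

\vskip 8pt

\noindent\textbf{The rule of Han and Punnen:} The AWER-algorithm of~\cite{hp}, with the edge selection proposed there, alternates two operations. It first applies a $\{0,1\}$-reduction using the LP with edge inequalities only. It then computes a \emph{RELP solution}, which is a cheapest feasible ELP solution among those that have an active edge, and reduces an active edge of it. For an edge in no triangle, the reduced graph is $G^{(i,j)}$ and the loss is
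\[
\sigma(i,j)=\tau(G^{(i,j)})+1-\tau(G).
\]
A constant bound on this loss would give a constant ratio below 2~\cite[Theorem 3]{hp}.

\begin{theorem}
The lower bounds of Theorems~\ref{transfer} and~\ref{main} hold for every execution of this algorithm. Moreover, there are a constant $c>0$ and explicit graphs with arbitrarily many vertices $n$ on which every execution reduces an edge with $\sigma(i,j)\ge cn$. So the worst-case loss in one step is $\Theta(n)$.
\end{theorem}
\begin{proof}
Consider the LP with edge inequalities only on $G_F$. The vector $y=0$ is feasible. A feasible $y$ has nonnegative sum on each link, and on each ladder because ladders are regular. So an optimal $y$ is tight on all links and ladder edges. Ladders are connected and not bipartite, so $y=0$ on them. Each end of a link has a ladder neighbor, so $y_i,y_j\ge0$, and hence $y_i=y_j=0$. The $\{0,1\}$-reduction therefore removes nothing.

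While a link remains, the unique ELP optimum $y^*$ has an active edge, so it is the unique RELP solution. The algorithm thus reduces all links and reaches $H$, and (\ref{large}) holds for its output.

Now fix $g=5$ and the explicit graph $P$ of Lemma~\ref{pattern}, for which $\varepsilon<1/8$, and let $N$ grow. The number $m$ of links is constant. By (\ref{small}) and (\ref{large}), the losses of the first $m$ steps add up to
\[
\tau(H)+m-\tau(G)\ge\Bigl(\frac78-\frac58-\frac1{25}\Bigr)n_0\ge\frac n5 .
\]
One of them is at least $n/(5m)$. Trivially, no loss exceeds $n$.
\end{proof}

\noindent\textbf{The error bound $\xi$:} In a run of the enhanced algorithm of~\cite{hpy}, let $\gamma$ be the number of random edge reductions. Let $\beta$ be the number of active edge reductions plus the number of vertices of value 1 removed by $\{0,1\}$-reductions. The error bound is
\[
\xi=\min\Bigl\{\tfrac12\max\{0,\gamma-\beta\},\ \max\{0,\lambda-\tfrac12z(G)\}\Bigr\},
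\]
where $\lambda$ is $\gamma$ plus a nonnegative term counting 3-cycle and over-active edge reductions. Always $\xi\le\gamma/2\le|V|/4$. On the graphs of Theorem~\ref{main}, (\ref{small}) and (\ref{large}) show that every output satisfies
\[
|S|-\tfrac32\tau(G)\ge\bigl(\tfrac14-o(1)\bigr)|V|.
\]
So the actual error asymptotically reaches the largest possible value of $\xi$, and no sharper analysis can lower the worst-case coefficient $\frac14$.

These graphs are large. If we may choose the edges in the random edge reductions, a small example with $\xi\ne0$ is available.

\begin{theorem}
Replace each vertex of $M_5$ by a class of 10 independent vertices, and each edge by a complete bipartite graph. On this graph with 80 vertices, some execution of the enhanced algorithm has $\xi\ge1$.
\end{theorem}
\begin{proof}
Let the random edge reductions choose edges between the classes $(0,1)$, $(2,3)$, $(4,5)$, $(6,7)$, cyclically. In the graphs so obtained, the classes $0,\ldots,2k-1$ have $K-1$ vertices and the others have $K$, for some $K\le10$ and $0\le k\le3$. All these graphs are triangle-free, so $y=1/5$ is feasible. We claim that it is the unique optimum when $K\ge5$, and when $(K,k)=(4,0)$.

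Let $W_b=\{b,\ldots,b+4\}\subseteq\mathbb Z_8$. Together, $W_b$ and $W_{b+5}$ cover $b$ and $b+1$ twice and every other residue once. Give each $W_b$ the multiplier $(K+k)/5$. Then subtract 1 for each $b$ in the first $k$ of the disjoint pairs $\{0,5\}$, $\{2,7\}$, $\{4,1\}$. In the stated cases all multipliers are positive, and each residue is covered with total equal to the size of its class.

Spread the multiplier of $W_b$ evenly over the 5-cycles that have one vertex in each class of $W_b$. Every vertex is now covered with total 1, and all these cycles are tight at $y=1/5$. Hence $y=1/5$ is optimal, and every optimal solution is tight on all of them. Such a solution is constant on each class, and Lemma~\ref{ladder} shows that it equals $1/5$. This proves the claim.

The hypothesis fails at $y=1/5$. So the first 25 steps are random edge reductions, and $\lambda\ge\gamma\ge25$. They leave a triangle-free graph on 30 vertices, whose ELP value is at most 18. By the accounting in Lemma~\ref{upper}, $\beta\le18$. The input has ELP value 48, so $\xi\ge\min\{\frac72,\,25-24\}=1$.
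\end{proof}

\section{Conclusion}
The reductions of~\cite{hpy} can destroy every good cover of a 3-colorable graph on which the ELP is nearly exact, and they do so before the active edge hypothesis first fails. The best ratio attainable by ELP-reduction algorithms is $2-\Theta(\log\log n/\log n)$.

\vskip 5pt

We have not determined the constant in the second term, which lies between 1 and 2 for natural logarithms. Our upper bound uses the completion rule of Lemma~\ref{upper}, and we do not know whether well-chosen random edge reductions also attain it. The construction does not cover reductions guided by higher levels of the Sherali--Adams hierarchy or by semidefinite relaxations. For those, the ladders would have to be replaced by other graphs with a unique fractional optimum.

\end{document}
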